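\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}

\title{A Poisson-driven resetting neuron with excitatory feedback is non-Markov unless the delay is memoryless beyond the refractory period}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a class of excitatory spiking neurons whose feedback line carries one impulse at a time, with independent random delays of finite mean. For a neuron that resets after each spike, has refractory period $r\ge0$ and receives a Poisson stream, we find all delay laws for which the stationary interspike intervals form a Markov chain of finite order. Either the delay never exceeds $r$, or it exceeds each $x\ge r$ with probability $e^{-\beta x}$. In both cases the intervals are independent. For neurons without refractoriness we also drop the reset and the Poisson assumption, keeping only a non-degeneracy condition. The delay laws that then force non-Markov output for every such neuron and input are exactly those without a density. In particular, a fixed delay does so for adapting integrate-and-fire neurons under any renewal input with positive density.
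\end{abstract}

\section{Introduction}

Interspike intervals (ISIs) of real neurons are often dependent, and a Markov chain of low order may fail to describe them \cite{Ratnam2000}. The dependence can come from the cell itself, for example through threshold fatigue \cite{Chacron2003}; see \cite{Avila2011} for a review. It can also come from spikes that return to the cell after a delay.

The second mechanism has been studied rigorously for a single neuron with a feedback line. Vidybida and Kravchuk \cite{VK2012} showed that the ISIs of a binding neuron with threshold 2 form no Markov chain of finite order, and later added refractoriness to that model \cite{KV2014}. Vidybida \cite{V2015} proved the same conclusion for a whole class of deterministic excitatory neurons that reset after firing. This is the result closest to ours. Its counterpart for fast inhibition is in \cite{V2018}. All these papers take a fixed delay and a Poisson stimulus. The extension to renewal stimuli is proposed in \cite{V2015,V2018}. For such stimuli, the distribution of a single ISI under inhibitory feedback was found in \cite{SV2022}.

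The proofs in \cite{V2015,V2018} locate a singularity of the joint ISI distribution on the hyperplane where several consecutive ISIs add up to the delay. An arbitrarily small smooth jitter of the delay removes this singularity. It is therefore natural to ask whether the conclusion depends on perfect timing.

Here we let the delay be random. For the class of \cite{V2015}, enlarged to allow internal noise and a refractory period, we determine all delay laws of finite mean that give Markov output (Theorem~\ref{T1}). Without refractoriness, only the exponential laws do. We then allow memory in the neuron and non-Poisson input, assuming no refractoriness and a non-degeneracy condition. In this wider class a delay law forces non-Markov output if and only if it has no density (Theorem~\ref{T2}). This gives the extension proposed in \cite{V2015} for all renewal stimuli with positive density. Theorem~\ref{T3} treats renewal input together with bounded jitter.

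\section{Definitions and assumptions}

\subsection{Neuron without feedback}\label{neuron}

Measure time from the last spike. If impulses arrive at the points of a locally finite set $\eta\subset(0,\infty)$, let $T(\eta)$ be the time of the next spike. It is a measurable function of $\eta$ and of an internal noise independent of the input. It is causal: whether $T(\eta)\le t$ depends on $\eta$ only through $\eta\cap(0,t]$. We number the conditions as in \cite{V2015}. The condition Cond0 of that paper, determinism, is not needed.

\begin{itemize}
\item Cond1: The input is a Poisson stream $\xi$ of intensity $\lambda>0$.
\item Cond2: Spikes occur only at arrivals of impulses: $T(\eta)\in\eta\cup\{\infty\}$.
\item Cond3: Each spike resets the neuron. Thus every ISI is produced by the same rule $T$, with an independent copy of the noise.
\item Cond4: There is $r\ge0$ such that $T(\eta)=T(\eta\setminus(0,r])$ for all $\eta$, and
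\[
p^0(t):=\lambda\,\Pb\{T(\xi\cup\{t\})=t\}>0\qquad\text{for all }t>r.
\]
\end{itemize}

We use the Mecke formula \cite[Ch.~4]{LP}: for measurable $h\ge0$,
\begin{equation}\label{mecke}
\E\sum h(x_1,\dots,x_m,\xi)=\lambda^m\int \E\, h\big(x_1,\dots,x_m,\xi\cup\{x_1,\dots,x_m\}\big)\,dx_1\cdots dx_m,
\end{equation}
where the sum is over $m$-tuples of distinct points of $\xi$. With $m=1$ it shows that $p^0$ is the probability density function (pdf) of the ISI without feedback. We have $p^0\le\lambda$, and we take $p^0(t)=0$ for all $t\le r$. The same version of the pdf is used in \cite{V2015}, where $r=0$.

\subsection{Feedback line action}\label{line}

The line is that of \cite{V2015}, except for its first property.

\begin{itemize}
\item Prop1: Each impulse entering the line receives a delay with law $F$ on $(0,\infty)$, independently of the input, the noise and everything that happened before.
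\item Prop2: A spike enters the line if and only if the line is empty. An impulse leaves the line when it reaches the neuron, so a spike triggered by it does enter.
\item Prop3: An impulse from the line acts on the neuron as an input impulse does.
\end{itemize}

A fixed delay $\Delta$ corresponds to $F=\delta_\Delta$. Throughout, ISIs are assumed to be almost surely finite, whatever the state of the line.

Just after a spike the line holds exactly one impulse. Let $t_k$ be the ISI that starts at spike $k$. Let $s_k$ be the \emph{time to live} at that moment, that is, the time this impulse still needs to reach the neuron. Then
\begin{equation}\label{rec}
s_{k+1}=\begin{cases}s_k-t_k,& t_k<s_k,\\ D_{k+1},& t_k\ge s_k,\end{cases}
\end{equation}
where the $D_k$ are independent with law $F$.

Under Cond1--Cond4, the entries of new impulses into the line cut the sequence $(s_k,t_k)$ into independent, identically distributed cycles. A cycle with delay $D$ contains on average at most $\mathrm{const}\cdot(1+D)$ ISIs, by the linear bound on a renewal function. So if $F$ has finite mean, this regenerative sequence has a stationary version indexed by $k\in\mathbb Z$. We call it the stationary regime.

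For a finite signed measure $\nu$ on $(0,\infty)$, its \emph{tail} is $\bar\nu(x)=\nu((x,\infty))$.

\subsection{Results and proof outline}

\begin{definition}
The ISIs form a Markov chain of order at most $n\ge0$ if, for every $k$, the conditional law of $t_k$ given all earlier ISIs is almost surely a function of the last $n$ of them. They are non-Markov if this holds for no $n$.
\end{definition}

In the stationary regime, martingale convergence shows that this agrees with the definition by finite pasts used in \cite{V2015}.

\begin{theorem}\label{T1}
Assume Cond1--Cond4 and Prop1--Prop3, and let $F$ have finite mean. In the stationary regime the following are equivalent:
\begin{itemize}
\item[(i)] the ISIs form a Markov chain of some finite order;
\item[(ii)] the ISIs are independent;
\item[(iii)] either $\bar F(r)=0$, or there is $\beta>0$ with $\bar F(x)=e^{-\beta x}$ for all $x\ge r$.
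\end{itemize}
In particular, for $r=0$ the ISIs are non-Markov unless $F$ is exponential.
\end{theorem}

The theorem of \cite{V2015} is the case of a noiseless neuron with $r=0$ and $F=\delta_\Delta$.

The remaining results do not need stationarity. The system starts at spike $0$, and $s_0$ may be any random time not exceeding the largest possible delay. The next condition replaces all of Cond1--Cond4.

\begin{itemize}
\item Cond5: For each $k\ge0$, almost surely, the conditional law of $t_k$ given $s_0,\dots,s_k$, $t_0,\dots,t_{k-1}$ is nonzero and absolutely continuous on $(0,s_k)$, and has an atom at $s_k$.
\end{itemize}

Thus each ISI can end before the returning impulse arrives, and can be ended by that impulse. This excludes an absolute refractory period, but allows both the neuron and the input to have unlimited memory.

\begin{theorem}\label{T2}
Assume Prop1--Prop3.
\begin{itemize}
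\item[(a)] If $F$ is not absolutely continuous, the ISIs are non-Markov for every neuron and input satisfying Cond5.
\item[(b)] If $F$ is absolutely continuous, there is a noisy neuron with memory, satisfying Cond1, Cond2 and Cond5, whose output is a Poisson stream when $s_0$ has law $F$.
\end{itemize}
\end{theorem}

By an \emph{adapting integrate-and-fire neuron} we mean the following model. Its voltage decays exponentially and jumps by $h>0$ at each impulse. It fires only at an impulse, and does so if the voltage after the jump is at least the threshold. The threshold is continuous between spikes. Both the voltage left after a spike and the course of the threshold until the next one may depend on the whole history up to the spike. This includes partial reset and threshold fatigue.

\begin{corollary}\label{C1}
Assume Prop1--Prop3, and let $F$ be not absolutely continuous, for example $F=\delta_\Delta$. Let the input be a renewal stream whose pdf is positive on $(0,\infty)$. Then the ISIs are non-Markov for every neuron satisfying Cond2--Cond4 with $r=0$, and for every adapting integrate-and-fire neuron.
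\end{corollary}

Here and below Cond4 is read as a property of the rule $T$, whatever the actual input.

\begin{theorem}\label{T3}
Assume Prop1--Prop3 and Cond2--Cond4 with $r=0$, and suppose that a single impulse cannot trigger the neuron after a reset. Let the input be a renewal stream with a bounded pdf, positive on $(0,\infty)$. Then the ISIs are non-Markov for every $F$ with compact support in $(0,\infty)$.
\end{theorem}

To prove Theorem~\ref{T1} we follow the conditional law of the time to live given all past ISIs. This device goes back to Blackwell \cite{Blackwell}; for linear-algebraic treatments of the Markov property of functions of finite chains, see \cite{BR,GL}. Each new ISI updates the conditional law by a linear map (Sec.~\ref{step}). The relevant part of the law can be recovered from the statistics of the next two ISIs (Sec.~\ref{ident}), so under (i) it depends only on the last $n$ ISIs. If the update keeps distinct laws distinct, $n$ can be lowered step by step to zero (Sec.~\ref{past}). We verify this property of the update in Secs.~\ref{generic}--\ref{finish}, and show that a constant conditional law forces (iii).

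Theorem~\ref{T2}(a) is a measure-theoretic form of the hyperplane argument of \cite{VK2012,V2015}. Theorems~\ref{T2} and~\ref{T3} are proved in Secs.~\ref{memory} and~\ref{renewal}.

\section{The proof}

In Secs.~\ref{step}--\ref{finish} the hypotheses of Theorem~\ref{T1} are in force. The abbreviation ``a.e.'' refers to Lebesgue measure.

\subsection{Structure of a single step}\label{step}

Given $s_0=s$, the ISI $t_0$ is distributed as $T(\xi\cup\{s\})$. By Cond2 and (\ref{mecke}), its law is
\begin{equation}\label{pts}
p^b(t\mid s)\,dt+\frac{p^0(s)}{\lambda}\,\delta_s(dt),\qquad
p^b(t\mid s)=\lambda\,\Pb\{T(\xi\cup\{s,t\})=t\}.
\end{equation}
This is the decomposition in \cite[Eq.~(8)]{V2015}. We have $0\le p^b\le\lambda$, and $p^b(t\mid s)=p^0(t)$ if $t<s$ or $s\le r$.

Let $\nu$ be a finite signed measure on $(0,\infty)$. Write $\nu'$ for the density of its absolutely continuous part, taken as the derivative of $-\bar\nu$, and $\nu^{\rm s}$ for its singular part. Let $\theta_t\nu$ be the measure on $(0,\infty)$ with tail $\bar\nu(t+\cdot)$. For $t>r$ put
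\begin{gather*}
K_t(\nu)=\frac{\nu'(t)}{\lambda}+\int_{(0,t)}\frac{p^b(t\mid s)}{p^0(t)}\,\nu(ds),\\
M_t\nu=\theta_t\nu+K_t(\nu)F,\qquad L_t(\nu)=\bar\nu(t)+K_t(\nu).
\end{gather*}
Thus $L_t(\nu)$ is the total mass of $M_t\nu$. On any finite-dimensional space of measures these maps are defined and linear for a.e.\ $t$. By (\ref{rec}) and (\ref{pts}), if $s_0$ has law $\nu$, then $(t_0,s_1)$ has law
\begin{equation}\label{joint}
p^0(t)\,dt\,M_t\nu(ds)+\lambda^{-1}p^0(t)\,\nu^{\rm s}(dt)\,F(ds),\qquad t>r.
\end{equation}
Hence $t_0$ has law
\begin{equation}\label{first}
P_\nu(dt)=p^0(t)\big[L_t(\nu)\,dt+\lambda^{-1}\nu^{\rm s}(dt)\big],\qquad t>r.
\end{equation}
We extend these formulas to signed $\nu$ by linearity.

Impulses that arrive during the refractory period are lost, so their exact arrival times do not matter. Put $X=\{0\}\cup[r,\infty)$, and write $\nu_1\sim\nu_2$ if the two tails agree on $X$. We call an equivalence class a \emph{state}, and the class of a probability measure a \emph{probability state}. Measurability of states refers to the values of their tails on $X$.

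If $\nu$ is concentrated on $(0,r]$, then $\theta_t\nu=0$ and $K_t(\nu)=\bar\nu(0)$. Therefore $K_t$, $L_t$, $M_t$ and the law (\ref{joint}) depend only on the state. From now on, linear independence and equality of measures are understood as those of states. We record that
\begin{equation}\label{ker}
M_t\nu\sim0\iff \bar\nu(t+x)=\gamma\bar F(x)\ \text{ for all }x\in X,\ \text{ where }\gamma=-K_t(\nu).
\end{equation}

Let $\pi$ be the stationary law of $s_0$.

\begin{lemma}\label{Lpi}
If $r>0$, then $K_t(\pi)\ge\pi((0,r])>0$ for a.e.\ $t>r$. If $r=0$, there is $c>0$ such that $K_t(\pi)\ge c$ for a.e.\ small $t$.
\end{lemma}

\begin{proof}
By stationarity and (\ref{joint}), $\pi$ dominates the measure $\int p^0(t)\,\theta_t\pi\,dt$. So
\begin{equation}\label{pilow}
\pi'(x)\ge\int p^0(s-x)\,\pi(ds)\qquad\text{for a.e. }x>0.
\end{equation}
Let $r>0$. For $s>r$ we have $\int_0^r p^0(s-x)\,dx>0$. Hence by (\ref{pilow}), $\pi$ cannot be concentrated on $(r,\infty)$. The bound on $K_t(\pi)$ follows from its definition.

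Let $r=0$. By (\ref{pilow}), $\pi'$ is not zero a.e., and $\pi'(x)\ge\int p^0(y)\pi'(x+y)\,dy$ for a.e.\ $x$. Since $p^0$ is bounded and translation is continuous in $L^1$, the right side tends to $\int p^0\pi'>0$ as $x\downarrow0$. Finally, $K_t(\pi)\ge\pi'(t)/\lambda$.
\end{proof}

\subsection{The law of two ISIs determines the state}\label{ident}

For a function $\psi$ put
\[
J_t(\psi)=\frac{\psi(t)}{\lambda}+\int_r^t\Big(\frac{p^b(t\mid s)}{p^0(t)}-1\Big)\psi(s)\,ds .
\]
If $\nu$ is absolutely continuous on $(r,\infty)$, then
\begin{equation}\label{LJ}
L_t(\nu)=\bar\nu(0)+J_t(\nu').
\end{equation}
We use the following fact.

\begin{itemize}
\item[(G)] If $\psi$ is integrable and of one sign on $(r,b)$, and $J_t(\psi)=0$ for a.e.\ $t\in(r,b)$, then $\psi=0$ a.e.\ on $(r,b)$.
\end{itemize}

Indeed, $p^b\ge0$ gives $|\psi(t)|\le\lambda\int_r^t|\psi|$ a.e., and Gronwall's inequality applies.

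\begin{lemma}\label{Lid}
Let $\bar F(r)>0$. If two laws of $s_0$ give the same law of $(t_0,t_1)$, they have the same state.
\end{lemma}

\begin{proof}
Let $\nu$ be their difference and $u=\bar\nu$, so that $u(0)=0$. Suppose that $u$ is not identically zero on $(r,\infty)$.

Since $P_\nu=0$, formula (\ref{first}) and Cond4 show that $\nu$ is absolutely continuous on $(r,\infty)$ and that $L_a(\nu)=0$ for a.e.\ $a>r$. For such $a$ we have $M_a\nu=\theta_a\nu-u(a)F$. By (\ref{joint}), the difference of the two laws of $(t_0,t_1)$ is $p^0(a)\,da\,P_{M_a\nu}(dt)$. Hence $P_{M_a\nu}=0$ for a.e.\ $a>r$.

The function $u$ is continuous on $(r,\infty)$, so we may pick such an $a$ with $u(a)\ne0$. Then (\ref{first}) shows that $F$ is absolutely continuous on $(r,\infty)$. Applying (\ref{LJ}) to $M_a\nu$, which has total mass zero, we get
\begin{equation}\label{two}
J_t\big(u'(a+\cdot)\big)=-u(a)\,J_t(F')\qquad\text{for a.e. }(a,t)\in(r,\infty)^2 .
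\end{equation}

For $\chi\in C_c^\infty((r,\infty))$ put $v(x)=\int\chi(a)u(a+x)\,da$. This function is smooth on $[0,\infty)$, and (\ref{two}) gives $J_t(v')=-v(0)J_t(F')$ for a.e.\ $t$. If $v(0)=0$, then by (G) the function $v'$ cannot have a strict constant sign on any interval $(r,b)$. This forces $v'(r)=v''(r)=0$.

So the linear functionals $\chi\mapsto v'(r)$ and $\chi\mapsto v''(r)$ vanish on the kernel of $\chi\mapsto v(0)$, and are therefore multiples of it. In other words, there are constants $c_1,c_2$ with
\[
u'(a+r)=c_1u(a),\qquad u''(a+r)=c_2u(a)
\]
as distributions on $a>r$. It follows that $c_1u'=c_2u$ there.

If $c_1\ne0$, then $u$ is a multiple of an exponential on $(r,\infty)$, so $\nu'$ has one sign there. By (\ref{LJ}), $J_t(\nu')=0$ a.e. Then (G) gives $u=0$ on $(r,\infty)$, a contradiction.

If $c_1=0$, then $u'=0$ a.e.\ on $(2r,\infty)$, so the left side of (\ref{two}) vanishes. Hence $J_t(F')=0$ a.e. Then (G) gives $\bar F(r)=0$, again a contradiction.

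Thus $u=0$ on $(r,\infty)$, and by right continuity $u=0$ on $X$.
\end{proof}

\subsection{Structure of the state given the past}\label{past}

Let $Z_k$ be the conditional law of $s_k$ given $(t_j)_{j<k}$. By (\ref{joint}), for almost every past $(t_j)_{j<0}$ and a.e.\ $t>r$ with $L_t(Z_0)>0$,
\begin{equation}\label{update}
Z_1=M_tZ_0/L_t(Z_0)\qquad\text{when }t_0=t .
\end{equation}
Also, the conditional law of $t_0$ given the past dominates $p^0(t)L_t(Z_0)\,dt$.

The impulse present at spike $0$ entered the line at some spike $-j$, $j\ge0$. Its age is then $a_j=t_{-1}+\dots+t_{-j}\in X$. Given its entry and the earlier history, the joint law of $t_{-j},\dots,t_{-1},s_0$, on the event that it is still in the line, is $\prod_i p^0(t_i)\,dt_i\;\theta_{a_j}F(ds_0)$. So given $j$ and the past ISIs, $s_0$ has law $\theta_{a_j}F/\bar F(a_j)$. Averaging over $j$ gives
\begin{equation}\label{mix}
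\bar Z_0(x)=\sum_{j\ge0}\kappa_j\bar F(a_j+x),\qquad \kappa_j\ge0,\quad \sum_{j\ge0}\kappa_j\bar F(a_j)=1,
\end{equation}
with coefficients that depend on the past.

Call a measurable set $\cC$ of probability states \emph{separated} if it has the following property. For any two distinct $\mu_1,\mu_2\in\cC$, there is a set of $t>r$ of positive measure on which $M_t\mu_1$ and $M_t\mu_2$ are positive multiples of two distinct elements of $\cC$.

\begin{lemma}\label{Lred}
Let $\bar F(r)>0$, let the ISIs be Markov of finite order, and let $\cC$ be separated. Then the state of $Z_0$ is almost surely constant on the event $\{Z_0\in\cC\}$.
\end{lemma}

\begin{proof}
Consider the statement
\begin{itemize}
\item[$(A_n)$] $Z_0\sim\zeta(t_{-1},\dots,t_{-n})$ almost surely on $\{Z_0\in\cC\}$, for some measurable $\zeta$.
\end{itemize}
It has an equivalent form. Draw two pasts that share their last $n$ ISIs and are conditionally independent given them. Then $(A_n)$ says that their states almost surely coincide whenever both lie in $\cC$.

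If the order is at most $n$, two such pasts give the same conditional law of $(t_0,t_1)$. So $(A_n)$ holds by Lemma~\ref{Lid}.

Now assume $(A_n)$ with $n\ge1$, and put $w=(t_{-1},\dots,t_{-n+1})$. By stationarity, $Z_1\sim\zeta(t_0,w)$ almost surely on $\{Z_1\in\cC\}$. Combine this with (\ref{update}). For almost every past and a.e.\ $t$, if $M_tZ_0$ is a positive multiple of an element of $\cC$, then that element is $\zeta(t,w)$.

Take two pasts that are conditionally independent given a common $w$. Almost surely both have this property. Since $\cC$ is separated, their states cannot be distinct elements of $\cC$. This proves $(A_{n-1})$, and by induction $(A_0)$.
\end{proof}

To find a separated set we distinguish two kinds of delay law. Call $F$ \emph{elementary} if $\bar F$ coincides on $[r,\infty)$ with a solution $\Phi$ of an equation
\begin{equation}\label{ode}
b_0\Phi+b_1\Phi'+b_2\Phi''=0
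\end{equation}
whose coefficients are real constants, not all zero.

\subsection{Delay laws that are not elementary}\label{generic}

\begin{lemma}\label{Lgen}
Suppose that $F$ is not elementary, and that $r=0$ or $F$ has unbounded support. Then $Z_0$ lies almost surely in a separated set.
\end{lemma}

\begin{proof}
If $r=0$, let $\cC$ consist of all probability states. If $r>0$, let it consist of those whose tail never vanishes. By (\ref{mix}), $Z_0\in\cC$. For $\mu\in\cC$ we have $M_t\mu\ge\theta_t\mu$, so $M_t\mu$ is either zero or a positive multiple of an element of $\cC$.

Let $\mu_1,\mu_2\in\cC$ be distinct. Both have mass one, so they span a plane $\cV$. It suffices to show that $M_t$ is injective on $\cV$ for a set of $t$ of positive measure. Suppose it is not. By (\ref{ker}), for a.e.\ $t>r$ there is a nonzero $\nu_t\in\cV$ with
\begin{equation}\label{kert}
\bar\nu_t(t+x)=\gamma_t\bar F(x)\quad(x\in X),\qquad\gamma_t=-K_t(\nu_t).
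\end{equation}

\emph{Step 1: $\gamma_t=0$ for a.e.\ $t$.} Otherwise there is a strictly increasing sequence $\tau_j\to\tau<\infty$ with $\gamma_{\tau_j}\ne0$. Put $h_j=\tau-\tau_j$. By (\ref{kert}), the functions $\bar F(\cdot+h_j)$ on $[r,\infty)$ lie in the span of $\bar\mu_1(\tau+\cdot)$ and $\bar\mu_2(\tau+\cdot)$. We show that $F$ is then elementary. The argument is a variant of the classical one for finite-dimensional spaces of translates \cite{AK}.

Take a smooth pdf $\chi$ supported in $(0,\varepsilon)$, and put $v(x)=\int\chi(y)\bar F(x+y)\,dy$. All the functions $v(\cdot+h_j)$ lie in a space $\mathcal U$ of functions on $[r,\infty)$ with $\dim\mathcal U\le2$. Let $\ell$ be a finite linear combination of point evaluations that vanishes on $\mathcal U$. The smooth function $h\mapsto\ell(v(\cdot+h))$ has zeros $h_j\downarrow0$. By Rolle's theorem it vanishes at $0$, together with its first two derivatives. As this holds for every such $\ell$, we get $v,v',v''\in\mathcal U$.

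Hence $v$ satisfies (\ref{ode}) with a unit vector of coefficients. Let $\varepsilon\to0$ along a sequence for which these vectors converge. Then $\bar F$ satisfies an equation (\ref{ode}) as a distribution on $(r,\infty)$. Being right continuous, it equals a classical solution on $[r,\infty)$. This contradicts the hypothesis.

\emph{Step 2.} By Step 1 and (\ref{kert}), for a.e.\ $t>r$,
\[
\bar\nu_t=0\ \text{ on }\{t\}\cup[t+r,\infty),\qquad K_t(\nu_t)=0 .
\]
Let $r=0$. The subspaces $\{\nu\in\cV:\bar\nu=0\text{ on }[t,\infty)\}$ are nonzero and decrease as $t\downarrow0$. So they have a common nonzero element. Its tail vanishes on $(0,\infty)$, which is impossible.

Let $r>0$. The elements of $\cV$ with bounded support form a subspace that does not contain $\mu_1$. So almost all $\nu_t$ are multiples of one nonzero state $\nu$. Since $\bar\nu(t)=0$ for a.e.\ $t>r$, the measure $\nu$ is concentrated on $(0,r]$. Its mass is $K_t(\nu)=0$. Hence $\nu\sim0$, a contradiction.
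\end{proof}

\subsection{Elementary delay laws}\label{elem}

Let $F$ be elementary with $\bar F(r)>0$. Regard $\Phi$ as a function on the whole real line, and put $\phi=-\Phi'$. The function $\Phi$ is nonzero, is nonnegative on $[r,\infty)$, and tends to $0$ at $+\infty$. So it involves only real, decaying exponentials, and
\[
\phi(x)=Ae^{-\alpha x}+Be^{-\alpha' x}\quad\text{or}\quad\phi(x)=(A+Bx)e^{-\alpha x},\qquad 0<\alpha<\alpha' .
\]
Such a function has at most one real zero, and changes sign there. Since $\phi\ge0$ on $[r,\infty)$, either $\phi>0$ everywhere, or there are $c,C>0$ with
\begin{equation}\label{shape}
\phi(-y)\le C\ \text{ for all }y\ge0,\qquad \phi(-y)\le-ce^{\alpha y}\ \text{ for large }y .
\end{equation}
The next lemma rules out the only way in which $M_t$ could be degenerate for a.e.\ $t$.

\begin{lemma}\label{Ldet}
The function
\[
d(t)=\big(\lambda+\phi(0)\big)p^0(t)+\lambda\int_0^t\phi(s-t)\,p^b(t\mid s)\,ds
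\]
is nonzero on a subset of $(r,\infty)$ of positive measure.
\end{lemma}

\begin{proof}
This is clear if $\phi>0$, so assume (\ref{shape}). Consider the neuron without feedback. Write $T=T(\xi)$ and
\[
Y=\lambda+\sum_{x\in\xi,\ x\le T}\phi(x-T).
\]
This variable is integrable on each event $\{T\le b\}$. By (\ref{mecke}) with $m=1,2$, we have $\E[Y;\,T\in dt]=d(t)\,dt$. Suppose that $d=0$ a.e. Monotone convergence then gives
\begin{equation}\label{balance}
\E[Y^+;\,T>t]=\E[Y^-;\,T>t]\qquad\text{for all }t\ge0 .
\end{equation}
We show that the two sides have different orders of magnitude as $t\to\infty$.

Let $x_1$ be the first point of $\xi$, and let $N_j$ be the number of points in $(x_1,x_1+j]$. It is Poisson with mean $\lambda j$ and independent of $x_1$. If $j-1\le T-x_1<j$, then
\[
Y\le H_j:=\lambda+\max_{j-1\le y\le j}\phi(-y)+CN_j,
\]
and $T>t$ implies $x_1>t-j$. For large $j$,
\[
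\E H_j^+\le\E e^{H_j}\le\exp\big(\lambda-ce^{\alpha(j-1)}+\lambda j(e^C-1)\big).
\]
Therefore
\begin{equation}\label{upper}
\E[Y^+;\,T>t]\le\sum_{j\ge1}e^{-\lambda(t-j)}\,\E H_j^+=O(e^{-\lambda t}).
\end{equation}

If $T=x_1$ almost surely, then $r=0$ and $Y=\lambda+\phi(0)>0$, contrary to (\ref{balance}). So there is $b$ with $\Pb\{x_1\le b<T\}>0$. For $t>b$ and an integer $m$, consider three events:
\begin{itemize}
\item $x_1\le b<T$, and $\xi$ has at most $m$ points in $(0,b]$;
\item $\xi$ has no point in $(b,t]$;
\item $\xi$ has at most $m+2\lambda y$ points in $(t,t+y]$, for every $y\ge0$.
\end{itemize}
They are independent, by causality. Fix $m$ so large that the first and the third have positive probability; for the third, use the strong law of large numbers. These two probabilities do not depend on $t$. The second event has probability $e^{-\lambda(t-b)}$.

On the intersection, Cond2 gives $T>t$. For large $t$, (\ref{shape}) then gives
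\[
Y\le\lambda-ce^{\alpha(T-b)}+C\big(2m+2\lambda(T-t)\big)\le-\tfrac c2e^{\alpha(t-b)} .
\]
Hence $\E[Y^-;\,T>t]\ge c'e^{(\alpha-\lambda)t}$ for large $t$, with $c'>0$. This contradicts (\ref{balance}) and (\ref{upper}).
\end{proof}

\begin{lemma}\label{Lel}
If $F$ is elementary and $\bar F(r)>0$, then $Z_0$ lies almost surely in a separated set.
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the span of the translates of $\Phi$. Let $\cV$ be the space of states whose tail agrees with some $u\in\mathcal W$ on $[r,\infty)$. If $\Phi(0)=1$, we also require the tail to agree with $u$ at $0$. This space is finite-dimensional, contains $F$, and is preserved by $\theta_a$ for $a\in X$. Hence it is preserved by $M_t$, and by (\ref{mix}) it contains $Z_0$.

Let $\cC$ be the set of probability states in $\cV$. By Lemma~\ref{Ldet}, it suffices to show that $M_t$ is injective on $\cV$ whenever $d(t)\ne0$.

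Let $\nu\in\cV$ correspond to $u\in\mathcal W$, and let $M_t\nu\sim0$. By (\ref{ker}) and analyticity, $u=\gamma\Phi(\cdot-t)$ with $\gamma=-K_t(\nu)$. Taking $x=0$ in (\ref{ker}) gives $\gamma\Phi(0)=\gamma$.

If $\gamma\ne0$, then $\Phi(0)=1$. By the definition of $\cV$, $\nu$ is then the state of the measure $\gamma\phi(s-t)\,ds$ on $(0,\infty)$. Multiplying the equation $K_t(\nu)+\gamma=0$ by $\lambda p^0(t)/\gamma$ gives $d(t)=0$, which is excluded.

So $\gamma=0$. Then $\nu$ is concentrated on $(0,r]$ and has mass $K_t(\nu)=0$. That is, $\nu\sim0$.
\end{proof}

\subsection{When dependence on the remote past can be eliminated}\label{finish}

\begin{proof}[Proof of Theorem~\ref{T1}]
If (iii) holds, then $\bar F(a+x)=\bar F(a)\bar F(x)$ for all $a,x\in X$. By (\ref{mix}), $Z_0\sim F$. So the conditional law of $t_0$ given the past is always $P_F$, which proves (ii). Clearly (ii) implies (i).

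It remains to assume (i) and $\bar F(r)>0$, and to deduce that $\bar F(x)=e^{-\beta x}$ for $x\ge r$.

\emph{The case of $r>0$ and bounded support is impossible.} Let $\Delta>r$ be the largest point of the support of $F$, and put $I=(\max\{r,\Delta-r\},\Delta)$. The states $\delta_r$ and $F$ are linearly independent. For $t\in I$ the measure $\theta_tF$ is concentrated on $(0,r]$. So for a.e.\ $t\in I$,
\[
M_t\delta_r\sim F,\qquad M_tF\sim\bar F(t)\,\delta_r+K_t(F)\,F,\qquad \bar F(t)>0 .
\]
Thus $M_t$ is invertible on the span of $\delta_r$ and $F$, and the probability states in this span form a separated set $\cC$.

By Lemma~\ref{Lpi}, $\Pb\{t_{-1}>\Delta\}\ge\pi((0,r])\int_\Delta^\infty p^0>0$. On this event $Z_0=F$. By (\ref{update}) with $t\in I$, it then happens with positive probability that $Z_1\in\cC$ and $Z_1\not\sim F$. In view of stationarity, this contradicts Lemma~\ref{Lred}.

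\emph{All other cases.} Lemma~\ref{Lgen} or Lemma~\ref{Lel} applies. So by Lemma~\ref{Lred} the state of $Z_0$ is almost surely constant. Averaging over the past shows that it is the state of $\pi$. By (\ref{update}), $M_t\pi\sim L_t(\pi)\pi$ for a.e.\ $t>r$; both sides are zero if $L_t(\pi)=0$. In terms of tails,
\begin{equation}\label{const}
\bar\pi(t+x)-\bar\pi(t)\bar\pi(x)=K_t(\pi)\big(\bar\pi(x)-\bar F(x)\big),\qquad x\in X .
\end{equation}
Let $t\to\infty$ if $r>0$, and $t\to0$ if $r=0$, avoiding the exceptional null set. The left side tends to zero. By Lemma~\ref{Lpi}, $K_t(\pi)$ stays away from zero. Hence $\bar\pi=\bar F$ on $X$.

Now (\ref{const}) and right continuity give $\bar F(t+x)=\bar F(t)\bar F(x)$ for all $t,x\ge r$. So $\bar F(x)^{1/x}$ takes a single value at all rational $x>r$. This value lies in $(0,1)$, because $\bar F(r)>0$ and $\bar F(x)\to0$ as $x\to\infty$. Write it as $e^{-\beta}$. Right continuity gives $\bar F(x)=e^{-\beta x}$ for all $x\ge r$.
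\end{proof}

\subsection{Neurons and inputs with memory}\label{memory}

\begin{proof}[Proof of Theorem~\ref{T2}]
(a) Take a Borel set $S$ of Lebesgue measure zero with $F(S)>0$. Fix $n\ge0$ and let
\[
A=\{t_0=s_0,\ \ s_1\in S,\ \ t_i<s_i\text{ for }1\le i\le n+1,\ \ t_{n+2}=s_{n+2}\}.
\]
Successive conditioning, with Cond5 and Prop1, shows that $\Pb(A)>0$. It also shows that the law of $(t_1,\dots,t_{n+1})$ restricted to $A$ is absolutely continuous. By (\ref{rec}), on $A$ we have $t_1+\dots+t_{n+2}=s_1\in S$.

Put $w=(t_2,\dots,t_{n+1})$, and let $|w|$ be the sum of its coordinates. Let $\rho$ be the density of the absolutely continuous part of the law of $(t_1,w)$. Let $S'$ be a Lebesgue null set that carries its singular part. Almost surely on $A$, we have $(t_1,w)\notin S'$.

If the ISIs were Markov of order at most $n$, the conditional law of $t_{n+2}$ given $(t_1,w)$ would be a kernel $Q(dy\mid w)$. Fubini's theorem would give
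\begin{align*}
\Pb(A)&\le\Pb\{(t_1,w)\notin S',\ t_1+|w|+t_{n+2}\in S\}\\
&=\int dw\int Q(dy\mid w)\int\rho(x,w)\,\mathbf 1_S(x+|w|+y)\,dx=0,
\end{align*}
a contradiction.

(b) We use history-dependent thinning, a standard way to obtain a prescribed conditional intensity \cite{Ogata}. Suppose that, given $t_0,\dots,t_{k-1}$, the time to live $s_k$ has a pdf $f$, chosen finite everywhere. This holds for $k=0$. Let $B$ be the absolutely continuous solution of
\[
B'(t)=-\frac{\lambda B(t)f(t)}{\lambda B(t)+f(t)},\qquad B(0)=1 .
\]
For $B>0$ the right side is $\lambda$-Lipschitz in $B$ and is at least $-\lambda B$. So the solution exists for all $t$, is unique, and satisfies $B(t)\ge e^{-\lambda t}$. By Picard iteration it depends measurably on the past ISIs. Put $q=\lambda B/(\lambda B+f)$, so that $0<q\le1$ and $B'=-qf$.

Let each impulse arriving at time $t$ after spike $k$ trigger the neuron with probability $q(t)$, independently of the others. This rule uses only the neuron's own past ISIs, and treats both kinds of impulse alike. It satisfies Cond2, and it satisfies Cond5 because $q>0$. Moreover,
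\begin{align*}
\Pb\{t_k>t\mid t_0,\dots,t_{k-1}\}&=e^{-\lambda\int_0^tq}\Big(1-\int_0^tqf\Big)=e^{-\lambda\int_0^tq}B(t)\\
&=\exp\Big(-\int_0^tq\,\frac{\lambda B+f}{B}\Big)=e^{-\lambda t}.
\end{align*}
Given $t_0,\dots,t_k$, the law of $s_{k+1}$ is a combination of $f(t_k+s)\,ds$ and $F$. So it again has a pdf, and the construction continues. The resulting ISIs are independent and exponential with rate $\lambda$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C1}]
We check Cond5 conditionally on the entire history up to spike $k$, including $s_k=s$. Averaging then gives Cond5 as stated.

Given this history, the input continues as a delayed renewal stream, all of whose intervals have positive densities. So on any bounded time interval its law has the same null sets as the Poisson law. It is therefore enough to check the condition for Poisson input.

Under Cond2--Cond4 with $r=0$, the condition follows from (\ref{pts}).

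For an adapting integrate-and-fire neuron, absolute continuity on $(0,s)$ holds because a spike there coincides with an input impulse. Such a spike has positive probability, since sufficiently many impulses before $s$ trigger the neuron.

It remains to find the atom at $s$. Let $\Gamma$ be the threshold minus the voltage at time $s$ when no impulses arrive. Let $m$ be the least positive integer with $mh\ge\Gamma$. If $m=1$, it suffices that no input arrives before $s$.

If $m\ge2$, place $m-1$ input impulses just before $s$. They do not trigger the neuron, because $(m-1)h<\Gamma$. If $mh>\Gamma$ and they are close enough to $s$, the impulse at $s$ does trigger it. If $mh=\Gamma$, they leave at time $s$ a gap strictly between $h$ and $2h$. One more input impulse, still closer to $s$, then fails to trigger the neuron but lets the impulse at $s$ do so. In both cases the inequalities are strict. They persist under small shifts of the input times, and so hold with positive probability.
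\end{proof}

\subsection{Renewal input with bounded jitter}\label{renewal}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $\Delta_0>0$ and $\Delta_1$ be the least and the largest points of the support of $F$. Fix $n\ge0$, put $a=t_1+\dots+t_{n+1}$, and let
\[
A=\{t_0>\Delta_1,\ a<\Delta_0\}.
\]
If no input arrives within time $\Delta_1$ after spike $0$, then $t_0>\Delta_1$, because the returning impulse alone cannot trigger the neuron. When $t_0>\Delta_1$, we have $s_1=D_1\ge\Delta_0$. Compare with Poisson input as in the preceding proof. This shows that $\Pb(A)>0$, and that the law of $(t_1,\dots,t_{n+1})$ restricted to $A$ is absolutely continuous.

On $A$ these ISIs are ended by input impulses and do not depend on $D_1$. So, given $t_0,\dots,t_{n+1}$, the input starts afresh at spike $n+2$, and $s_{n+2}$ has law $\theta_aF$. The conditional law of $t_{n+2}$ thus depends only on $a$. Call it $Q_a$. We claim that $a\mapsto Q_a$ is injective on $(0,\Delta_0)$.

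Let $g$ be the input pdf and $\eta$ a fresh input stream. Put $R(t)=\Pb\{T(\eta\cup\{t\})=t\}$. It is positive by Cond4 and the comparison with Poisson input. Before time $\Delta_0$, the conditional intensity of $\eta$ is at most $\Lambda=\sup g\big/\!\int_{\Delta_0}^\infty g$. Hence the pdf $p$ of $T(\eta)$ satisfies $p\le\Lambda R$ a.e.\ on $(0,\Delta_0)$.

Let $a<a'<\Delta_0$ and $\mu=\theta_{a'}F$. On the interval $(0,\Delta_0-a)$ we have
\[
Q_a(dt)=p(t)\,dt,\qquad Q_{a'}(dt)\ge p(t)\bar\mu(t)\,dt+R(t)\,\mu(dt).
\]
If $Q_a=Q_{a'}$, then $\mu(dt)\le\Lambda\,\mu((0,t])\,dt$ on this interval. By Gronwall's inequality, $\mu$ vanishes there. But the interval contains $\Delta_0-a'$, which belongs to the support of $\mu$. This proves the claim.

If the ISIs were Markov of order at most $n$, then $Q_a$ would be a function of $(t_2,\dots,t_{n+1})$ almost surely on $A$. By the claim, so would $t_1$. This contradicts absolute continuity.
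\end{proof}

\section{Conclusions and Discussion}

The non-Markov activity found in \cite{V2015} does not require a precisely timed delay. For a neuron satisfying Cond1--Cond4, it occurs for every delay law of finite mean except those in Theorem~\ref{T1}(iii). Examples are lognormal delays, gamma delays of shape other than one, and a positive conduction time followed by an exponential synaptic delay. No intermediate order is possible: the ISIs are either independent or non-Markov.

Theorem~\ref{T1} also applies to the neuron that fires at every impulse. Its output is the superposition of a Poisson stream and an independent renewal stream with interval law $F$ of finite mean. The stationary intervals of this superposition are therefore Markov of finite order only if the renewal stream is Poisson too. For order zero, characterizations of this type are classical \cite{MW,Samuels}.

Theorem~\ref{T2} shows the role of the reset. When the delay has a density, a suitable internal memory can cancel the effect of the line completely, so Cond3 cannot be removed from Theorem~\ref{T1}. When the delay has no density, no such cancellation is possible under Cond5.

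Several cases remain outside these results. The line is excitatory and holds one impulse. Theorems~\ref{T2} and~\ref{T3} use arbitrarily short ISIs, and so exclude an absolute refractory period. For renewal input we have not treated delay laws with a density whose support is unbounded or reaches zero. In particular, we leave open whether an exponential delay can give Markov output under a non-Poisson renewal stimulus.

\end{document}
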